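# The role of the number of job classes in minimizing the total weighted completion time on a single machine with a non-renewable resource

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single machine scheduling with a non-renewable resource that is delivered at explicitly listed time points. The objective is the total weighted completion time. Identical jobs form classes whose sizes are encoded in binary, and we ask how many classes it takes to make the problem hard.

For equal resource requirements the answer is two. With two classes the problem is NP-hard when the shorter jobs are the heavier ones, and polynomially solvable otherwise. If the weights are equal as well, then two classes are easy and three are NP-hard.

For any constant number of classes and arbitrary requirements, we give an FPTAS, and an exact algorithm that is polynomial in the input length, the largest processing time and the largest requirement. For equal requirements we also give an FPTAS when the number of supplies is constant and the number of classes is arbitrary. The previously known FPTAS for this encoding needed both numbers to be constant.

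## 1 Introduction

A plant typically makes many copies of a few products, from material that arrives in many deliveries. A natural description of such an instance lists each product once, together with the number of copies. Györgyi and Kis (2020) studied the total weighted completion time objective under this encoding. Their NP-hardness proof uses an unbounded number of products, and their approximation scheme bounds both the number of products and the number of deliveries. This leaves the situation just described unexplored. In this paper we determine the number of products at which hardness begins, and what can still be computed beyond it.

Formally, $n$ jobs are to be processed without preemption on one machine. Job $j$ has a processing time $p_j>0$, a weight $w_j>0$ and a resource requirement $a_j\ge 0$. A quantity $\tilde b_\ell$ of the resource arrives at time $u_\ell$, where $0=u_1<\dots<u_q$. All data are integers, and the total supply equals the total requirement. A schedule is *feasible* if, for every $t$, the jobs started by time $t$ require no more than what has arrived by time $t$. We seek a feasible schedule minimizing $\sum w_jC_j$, where $C_j$ is the completion time of job $j$.

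### 1.1 Terminology

The problem is denoted by $1|nr=1|\sum w_jC_j$. The tag $hme$ stands for the *high-multiplicity encoding*: there are $h$ classes of identical jobs, and class $i$ is given by $p_i,w_i,a_i$ and its size $s_i$, all in binary. The $q$ supplies are listed one by one. The length of the input is $|I|$, so $n$ may be exponential in $|I|$. A schedule is output as a list of runs of identical jobs.

The $\ell$th *supply period* is $[u_\ell,u_{\ell+1})$, with $u_{q+1}=\infty$. An *FPTAS* finds, for every $\varepsilon>0$, a feasible schedule of cost at most $(1+\varepsilon)OPT$ in time polynomial in $|I|$ and $1/\varepsilon$.

### 1.2 Main results

We begin with two classes that have the same requirement.

**Theorem 1.** *The problem $1|nr=1,a_j=1,hme,h=2|\sum w_jC_j$ is NP-hard, even if $(p_1,w_1)=(1,K)$ and $(p_2,w_2)=(K,1)$ for an integer $K$ given in the input.*

These instances look harmless, since one class is both shorter and heavier than the other. Yet this is the only situation in which two classes can be hard.

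**Theorem 2.** *The problem $1|nr=1,a_j=\bar a,hme,h=2|\sum w_jC_j$ is solvable in polynomial time if $(p_2-p_1)(w_2-w_1)\ge0$.*

In particular, two classes of equal weight are easy. A third class changes this.

**Theorem 3.** *The problem $1|nr=1,a_j=1,hme,h=3|\sum C_j$ is NP-hard, even if all supplied quantities are equal.*

Both reductions use large processing times. The next result shows that this cannot be avoided, unless P = NP.

**Theorem 4.** *The problem $1|nr=1,hme,h=const|\sum w_jC_j$ is solvable in time polynomial in $|I|$ and $\Lambda:=\max_i\max\{p_i,a_i\}$.*

Hence every fixed list of products gives a polynomially solvable problem, whatever the class sizes and the supplies are.

Finally, we turn to approximation. The FPTAS of Györgyi and Kis (2020) for $hme$-input assumes $a_j=\bar a$, $h=const$ and $q=const$. Either of the last two assumptions can be dropped.

**Theorem 5.** *The problem $1|nr=1,hme,h=const|\sum w_jC_j$ admits an FPTAS.*

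**Theorem 6.** *The problem $1|nr=1,a_j=\bar a,hme,q=const|\sum w_jC_j$ admits an FPTAS.*

They cannot both be dropped unless P = NP, because $1|nr=1,a_j=1|\sum C_j$ is strongly NP-hard (Bérczi, Király and Omlor, 2024). Table 1 summarizes the results.

**Table 1.** Previous and new results for $1|nr=1,hme|\sum w_jC_j$.

| $h$ | $q$ | Restriction | Result | Source |
|---|---|---|---|---|
| arbitrary | 2 | $a_j=w_j=1$ | NP-hard | Györgyi and Kis (2020) |
| arbitrary | arbitrary | $a_j=w_j=1$ | strongly NP-hard | Bérczi et al. (2024) |
| 2 | arbitrary | $a_j=1$, shorter jobs heavier | NP-hard | Theorem 1 |
| 3 | arbitrary | $a_j=w_j=1$ | NP-hard | Theorem 3 |
| 2 | arbitrary | $a_j=\bar a$, shorter jobs not heavier | polynomial | Theorem 2 |
| constant | arbitrary | $p_j,a_j$ polynomially bounded | polynomial | Theorem 4 |
| constant | constant | $a_j=\bar a$ | FPTAS | Györgyi and Kis (2020) |
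| constant | arbitrary | none | FPTAS | Theorem 5 |
| arbitrary | constant | $a_j=\bar a$ | FPTAS | Theorem 6 |

### 1.3 Notation

Let $b_\ell=\tilde b_1+\dots+\tilde b_\ell$. If $a_j=\bar a$, where we assume $\bar a>0$, then only the numbers $n_\ell=\lfloor b_\ell/\bar a\rfloor$ matter. We put $n_0=0$ and $m_\ell=n_\ell-n_{\ell-1}$. *Smith order* means non-increasing $w_j/p_j$ order, which is optimal in the absence of the resource (Smith, 1956).

An *assignment* is a partition of the jobs into possibly empty groups $G_1,\dots,G_q$. It is *feasible* if $G_1\cup\dots\cup G_\ell$ requires at most $b_\ell$ for every $\ell$. When $a_j=\bar a$, it is *full* if $|G_\ell|=m_\ell$ for every $\ell$. Full assignments are feasible.

Let $P_\ell$ and $W_\ell$ be the total processing time and the total weight of $G_\ell$. Let $Z_\ell$ be the cost of $G_\ell$ when processed in Smith order from time 0. Following Györgyi and Kis (2020), the *value* of the assignment is

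$$\Phi=\sum_{\ell=1}^q\,(Z_\ell+t_\ell W_\ell),\qquad t_1=u_1,\quad t_{\ell+1}=\max\{u_{\ell+1},\,t_\ell+P_\ell\}.\tag{1}$$

By Smith's rule, $\Phi$ is the least cost of processing the groups in their order, with no job of $G_\ell$ starting before $u_\ell$.

**Lemma 1.** *$OPT$ is the least value of a feasible assignment. If $a_j=\bar a$, it is attained by a full assignment.*

*Proof.* If the assignment is feasible, then starting each $G_\ell$ at $t_\ell$ gives a feasible schedule. Conversely, given a feasible schedule, let $G_\ell$ consist of the jobs that start in period $\ell$. If $a_j=\bar a$, take instead the jobs in positions $n_{\ell-1}+1,\dots,n_\ell$, none of which can start before $u_\ell$. In both cases the assignment is feasible, and its value is at most the cost of the schedule. ∎

## 2 Previous work

Machine scheduling with non-renewable resources goes back to Carlier (1984) and Słowiński (1984). For $\sum w_jC_j$, Kis (2015) gave an FPTAS for two supplies. Györgyi and Kis (2019) classified several special cases, and Györgyi and Kis (2020) gave an FPTAS for equal requirements and constant $q$ under the ordinary encoding. Bérczi et al. (2024) proved the strong NP-hardness quoted above, and gave a PTAS for zero processing times. Bentert et al. (2021) studied the parameterized complexity of the makespan version. To our knowledge, no hardness result was known for our problem with a bounded number of classes and listed supplies.

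The term high multiplicity is due to Hochbaum and Shamir (1991). With constantly many job types, makespan minimization is polynomial on identical machines (Goemans and Rothvoss, 2014). On uniform machines, Koutecký and Zink (2020) proved it NP-hard for six types. Their reduction stores the items in the machines rather than in the jobs, and ours likewise store the items in the supplies.

If both $h$ and $q$ are constant, then minimizing (1) is a bounded integer quadratic program in fixed dimension. The recent algorithm of Ari and Hildebrand (2026) solves such programs in polynomial time. So the reductions below need an unbounded number of supplies, unless P = NP.

We use several known techniques.

- Section 4 relies on $L^\natural$-convex minimization (Murota, 2003), and views cost as area, as in two-dimensional Gantt charts (Goemans and Williamson, 2000).
- Section 6 uses the convex quadratic form of Smith's cost (Mnich and Wiese, 2015; Knop and Koutecký, 2018) and the proximity method of Hochbaum and Shanthikumar (1990). Its decomposition lemma is analogous to the norm bounds for block-structured integer programs (Eisenbrand, Hunkenschröder and Klein, 2018).
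- Section 7 uses state trimming (Woeginger, 2000), and builds on the geometric job counts and the dynamic program of Györgyi and Kis (2020).

## 3 Problem $1|nr=1,a_j=1,hme,h=2|\sum w_jC_j$ is NP-hard

Call the jobs with $(p,w)=(1,K)$ *short* and those with $(p,w)=(K,1)$ *long*. Let $D=K-1$.

**Lemma 2.** *A group of $m$ jobs, $x$ of them long, processed in Smith order from time $t$, costs*

$$f(m,t,x)=Kmt+K\tbinom{m+1}{2}+D\big(x^2-(m+t)x\big).$$

*Proof.* The short jobs come first, and the total weight is $Km-Dx$. The cost is therefore

$$t(Km-Dx)+K\tbinom{m-x+1}{2}+x(m-x)+K\tbinom{x+1}{2}.$$

Now use $\binom{m-x+1}{2}+\binom{x+1}{2}=\binom{m+1}{2}-x(m-x)$. ∎

For fixed $m$ and $t$, the best number of long jobs is $(m+t)/2$. Delaying a group by $2e$ time units thus raises this number by $e$. We let a single job decide whether such a delay occurs, and tune the data so that both decisions cost the same.

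*Proof of Theorem 1.* We reduce from SUBSET SUM (Garey and Johnson, 1979). Given positive integers $g_1,\dots,g_d$ and $B$ with $B<\sum g_i$, the question is whether some subset of the $g_i$ sums to $B$. After doubling all numbers, we may assume that each $g_i$ is even.

Let $K=4\max_i g_i$ and $e_i=g_i-1$. Starting from $r_1=2$, define

$$\mu_i=D(g_ir_i+1),\qquad v_i=e_i\big(1+(K+1)r_i\big),\qquad v_i'=v_i+K-2e_i,$$

$$c_i=\frac{\mu_i+v_i'}{2},\qquad r_{i+1}=2\big(v_i+K(\mu_i+1)\big).$$

Each $r_i$ is even, so $\mu_i$ and $v_i'$ are odd and $c_i$ is an integer. Since $r_{i+1}=O(K^3r_i)$, all numbers have polynomial length. Moreover,

$$\mu_i-v_i'-2e_i=r_i(K+1-2g_i)-g_i>0,\qquad\text{hence}\qquad c_i+e_i\le\mu_i.\tag{2}$$

For each $i$, one unit of the resource arrives at $v_i$, and $\mu_i$ units arrive at $v_i'$. The first supply is at $v_1>0$. This is harmless, since shifting all supply times by $-v_1$ changes every cost by the same amount.

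There are $B+\sum c_i$ long jobs, and the rest of the $\sum(\mu_i+1)$ jobs are short. By (2), the number of short jobs is positive.

Consider a full assignment. Let $y_i\in\{0,1\}$ and $x_i\in\{0,\dots,\mu_i\}$ be the numbers of long jobs in the groups belonging to $v_i$ and $v_i'$. By induction on $i$, the first of these groups starts at $v_i$, because the two groups are then finished by $v_i+K(\mu_i+1)<v_{i+1}$.

If $y_i=0$, the second group starts at $v_i'$. If $y_i=1$, it starts at $v_i+K=v_i'+2e_i$. Dropping the index $i$, Lemma 2 gives

$$f(1,v,y)=K(v+1)-Dvy,$$

$$f(\mu,v'+2ey,x)=K\mu(v'+2ey)+K\tbinom{\mu+1}{2}-D(c+ey)^2+D(x-c-ey)^2.$$

Add these two costs, leave out the last square, and use $y^2=y$. The coefficient of $y$ is

$$2K\mu e-D(v+2ce+e^2)=(K+1)\mu e-D\big(gv+e(K-e)\big).$$

This is zero, because $gv+e(K-e)=e(K+1)(gr+1)$. Consequently,

$$\Phi=V+D\sum_{i=1}^d(x_i-c_i-e_iy_i)^2,$$

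where

$$V=\sum_{i=1}^d\Big(K(v_i+1)+K\mu_iv_i'+K\tbinom{\mu_i+1}{2}-Dc_i^2\Big).$$

So $\Phi\le V$ holds exactly when $x_i=c_i+e_iy_i$ for all $i$. By (2), these values of $x_i$ are within range for every choice of the $y_i$. They use $\sum c_i+\sum g_iy_i$ long jobs, which is the available number if and only if $\sum g_iy_i=B$. By Lemma 1, $OPT\le V$ if and only if the SUBSET SUM instance is solvable. ∎

For example, $g=2$, $K=8$ and $r=2$ give $v=19$, $v'=25$, $\mu=35$ and $c=30$. The choices $(y,x)=(0,30)$ and $(1,31)$ both cost 5900.

## 4 A polynomial time algorithm for two classes when the shorter jobs are not heavier

For integer vectors $X,Y$, let $U=\lceil(X+Y)/2\rceil$ and $V=\lfloor(X+Y)/2\rfloor$, rounded coordinatewise. A function $F:\mathbb Z^d\to\mathbb R\cup\{\infty\}$ is *$L^\natural$-convex* if

$$F(U)+F(V)\le F(X)+F(Y)\quad\text{for all }X,Y.\tag{3}$$

We use the following result (Murota, 2003, Chapter 7 and Section 10.3). Suppose that an $L^\natural$-convex function is finite only within $[0,n]^d$, and that a point of finite value is given. Then the function can be minimized with a number of evaluations and arithmetic operations polynomial in $d$ and $\log n$.

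**Lemma 3.** *Let $D,E\ge0$, and let $\alpha_k,\beta_k$ be reals for $k=1,\dots,q$. For $X=(X_0,\dots,X_{q-1})\in\mathbb Z^q$, let $A(X)$ be the area of*

$$\bigcup_{k=1}^q\ \{(\xi,\eta):\ 0\le\xi\le\alpha_k-DX_{k-1},\ \ 0\le\eta\le\beta_k-EX_{k-1}\}.$$

*Then $A$ satisfies (3).*

*Proof.* We first show that $\psi(X)=\max_k(\gamma_k-X_k)$ satisfies (3) for any reals $\gamma_k$. Let $S=X+Y$, and let the maxima defining $\psi(V)$ and $\psi(U)$ be attained at $k$ and $k'$. Then

$$V_k+U_{k'}\ \ge\ \lfloor(S_k+S_{k'})/2\rfloor\ \ge\ \min\{X_k+Y_{k'},\ X_{k'}+Y_k\}.$$

Subtracting this from $\gamma_k+\gamma_{k'}$ gives (3). The same holds for $\max\{0,\psi\}$, as we may add a coordinate that is always zero.

Now let $D,E>0$. We slice the quadrant parallel to the vector $(D,E)$, by writing

$$(\xi,\eta)=\big(D(\tau+z^+),\,E(\tau+z^-)\big),\qquad\tau\ge0,\ z\in\mathbb R,$$

where $z^\pm=\max\{\pm z,0\}$. The Jacobian has absolute value $DE$. The point lies in the $k$th rectangle exactly when $\tau\le\gamma_k(z)-X_{k-1}$, where $\gamma_k(z)=\min\{\alpha_k/D-z^+,\ \beta_k/E-z^-\}$. Therefore

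$$A(X)=DE\int_{\mathbb R}\max\Big\{0,\ \max_k\big(\gamma_k(z)-X_{k-1}\big)\Big\}\,dz,$$

and (3) follows by integration. For fixed $X$, the area is continuous in $(D,E)$, which settles the case $DE=0$. ∎

*Proof of Theorem 2.* Number the classes so that $D=p_2-p_1\ge0$ and $E=w_2-w_1\ge0$. Describe a full assignment by the numbers $X_\ell$ of class 2 jobs in $G_1\cup\dots\cup G_\ell$. The constraints are

$$X_0=0,\qquad X_q=s_2,\qquad 0\le x_\ell:=X_\ell-X_{\ell-1}\le m_\ell.$$

We set $\Phi(X)=\infty$ elsewhere, and show that $\Phi$ is $L^\natural$-convex.

The numbers $U_\ell-U_{\ell-1}$ and $V_\ell-V_{\ell-1}$ differ by at most one, and their sum is $(X_\ell-X_{\ell-1})+(Y_\ell-Y_{\ell-1})$. Hence $U$ and $V$ satisfy the constraints whenever $X$ and $Y$ do. For the same reason, every convex function of a single $x_\ell$ satisfies (3).

Write $\Phi=\Phi^0+\Phi^1$, where $\Phi^0$ is the cost of the same job sequence without idle time.

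*The term $\Phi^0$.* If job $j$ precedes job $j'$, this pair contributes $p_jw_{j'}$. A pair from different classes thus costs $\Delta=p_2w_1-p_1w_2$ more when its class 2 job comes first. The number of such pairs is a constant minus the sum of the positions of the class 2 jobs. So $\Phi^0$ is a constant minus $\Delta$ times that sum.

- If $\Delta\ge0$, the class 2 jobs come last in $G_\ell$, and their positions sum to $x_\ell n_\ell-\binom{x_\ell}{2}$.
- If $\Delta<0$, they come first, and their positions sum to $x_\ell n_{\ell-1}+\binom{x_\ell+1}{2}$.

In both cases $\Phi^0$ is a sum of convex functions of the $x_\ell$.

*The term $\Phi^1$.* By (1), the total idle time before $t_\ell$ is $\max_{k\le\ell}J_k$, where

$$J_k=u_k-p_1n_{k-1}-DX_{k-1}.$$

Thus $\Phi^1=\sum_\ell W_\ell\max_{k\le\ell}J_k$. Let

$$R_k=W_k+\dots+W_q=(w_1s_1+w_2s_2)-w_1n_{k-1}-EX_{k-1},\qquad R_{q+1}=0.$$

Consider the union of the rectangles $[0,J_k]\times[0,R_k]$, omitting those with $J_k<0$. At heights between $R_{\ell+1}$ and $R_\ell$, its width is $\max_{k\le\ell}J_k$. So $\Phi^1$ is the area of this union, and Lemma 3 applies.

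Hence $\Phi$ is $L^\natural$-convex. Its values are integers that (1) computes in polynomial time, and $X_\ell=\min\{n_\ell,s_2\}$ is a starting point. The cited result and Lemma 1 complete the proof. ∎

## 5 Problem $1|nr=1,a_j=1,hme,h=3|\sum C_j$ is NP-hard

With equal weights, the construction of Section 3 is not available. We use two nearly equal processing times instead, so that one job can be traded for many small increases in length.

*Proof of Theorem 3.* We reduce from EQUAL-CARDINALITY PARTITION (Garey and Johnson, 1979). Given non-negative integers $e_1,\dots,e_d$ with $d$ even and $\sum e_i=2B$, the question is whether some $d/2$ of them sum to $B$. Replacing each $e_i$ by $2e_i+1$ and adjusting $B$, we may assume that all of them are odd. Let

$$K=\max_ie_i,\quad M=K^2,\quad \lambda_i=\frac{e_i^2-1}{2},\quad N_i=2M-\lambda_i,\quad V_i=M(\lambda_i+1)^2.$$

Note that $M+1\le N_i\le 2M$ and $Ke_i\le M$.

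We use the processing times $0$, $M$ and $M+1$. To make them positive, add 1 to each of them, and add $n_{\ell-1}$ to each $u_\ell$. In every full assignment this delays the completion of the $k$th job by exactly $k$, so it only adds a constant to $\Phi$.

There are $q=d+1$ supplies, each of size $m=2M+\sum V_i$, at the times given by

$$u_1=0,\qquad u_{i+1}-u_i=M(N_i+1)-Ke_i.$$

Of the $qm$ jobs, $2M+\sum N_i-d/2$ have non-zero length. Among these, $(d+1)M-KB$ have length $M+1$. The bounds above show that all three class sizes are positive.

Suppose that a group has $\nu$ jobs of non-zero length, $y$ of which have length $M+1$. Then

$$P=M\nu+y,\qquad Z=M\tbinom{\nu+1}{2}+\tbinom{y+1}{2}.$$

Put $R(\nu,y)=M(\nu-2M)^2+(y-M)^2$. The difference $2Z-R$ is affine in $(\nu,y)$, and the sums of $\nu$ and of $y$ over all groups are fixed. Hence every full assignment satisfies

$$2\Phi=\Gamma+2m\sum_{\ell=1}^q(t_\ell-u_\ell)+\sum_{\ell=1}^qR(\nu_\ell,y_\ell),\tag{4}$$

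with a constant $\Gamma$ that is computable in polynomial time. We ask whether $2\,OPT\le\Gamma+\sum V_i$.

Suppose that a full assignment meets this bound. Since $2m>\sum V_i$, we have $t_\ell=u_\ell$ for all $\ell$. Therefore

$$M\nu_i+y_i\le M(N_i+1)-Ke_i\qquad(i=1,\dots,d),\tag{5}$$

and in particular $\nu_i\le N_i$. We distinguish two cases.

*Case 1: $\nu_i=N_i$.* Then $y_i\le M-Ke_i$, so $R(\nu_i,y_i)\ge M\lambda_i^2+Me_i^2=V_i$. Equality holds only for $(\nu_i,y_i)=(N_i,\,M-Ke_i)$.

*Case 2: $\nu_i\le N_i-1$.* Then $R(\nu_i,y_i)\ge M(\lambda_i+1)^2=V_i$. Equality holds only for $(\nu_i,y_i)=(N_i-1,\,M)$.

The bound thus forces equality for every $i\le d$, and also $(\nu_q,y_q)=(2M,M)$. Let $H$ be the set of indices in Case 1. Counting the jobs of non-zero length gives $|H|=d/2$. Counting those of length $M+1$ gives $\sum_{i\in H}e_i=B$.

Conversely, given such a set $H$, choose the pair of Case 1 for $i\in H$, the pair of Case 2 for the other $i\le d$, and $(2M,M)$ for the last group. All these pairs satisfy $0\le y\le\nu\le m$, and together they use exactly the available jobs. They also satisfy (5), so $t_\ell=u_\ell$ for all $\ell$. By (4), the bound is met. ∎

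## 6 An exact algorithm for $1|nr=1,hme,h=const|\sum w_jC_j$

Index the classes in Smith order. Put $\theta_i=w_i/p_i-w_{i+1}/p_{i+1}\ge0$ for $i<h$, and $\theta_h=w_h/p_h$. For $x=(x_{i\ell})\in\mathbb R^{hq}$, define the linear forms

$$L_{i\ell}(x)=\sum_{j\le i}p_jx_{j\ell},\qquad A_\ell(x)=\sum_{k\le\ell}\sum_{i}a_ix_{ik}.$$

If $G_\ell$ contains $x_{i\ell}$ jobs of class $i$, then $P_\ell=L_{h\ell}(x)$, and summation by parts gives

$$W_\ell=\sum_i\theta_iL_{i\ell}(x),\qquad Z_\ell=\frac12\sum_i\theta_iL_{i\ell}(x)^2+\frac12\sum_iw_ip_ix_{i\ell}.$$

For $\delta\in\{0,\dots,\Lambda\}^q$, let $Q(\delta)$ be the set of vectors $x\ge0$ with

$$\sum_\ell x_{i\ell}=s_i,\qquad A_\ell(x)\le b_\ell,\qquad L_{h\ell}(x)\le(u_{\ell+1}+\delta_{\ell+1})-(u_\ell+\delta_\ell).$$

We call the last inequalities, imposed for $\ell<q$, the *length constraints*. Let

$$F_\delta(x)=\frac12\sum_iw_ip_is_i+\sum_{i,\ell}\theta_i\Big(\frac12L_{i\ell}(x)^2+(u_\ell+\delta_\ell)L_{i\ell}(x)\Big).$$

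An integer point of $Q(\delta)$ gives a feasible schedule of cost $F_\delta(x)$, in which $G_\ell$ starts at $u_\ell+\delta_\ell$.

Conversely, take an optimal schedule with integer start times, and group the jobs by the period in which they start. Let $\delta_\ell$ be the processing time remaining at $u_\ell$ of the job started earlier and still running, or 0 if there is no such job. This gives $x\in Q(\delta)$ with $F_\delta(x)\le OPT$. So $OPT$ is the minimum of $F_\delta(x)$ over all $\delta$ and all integer $x\in Q(\delta)$.

We show that some optimal $x$ is close to the continuous optimum for $\delta=0$. Call $g\in\mathbb R^{hq}$ *balanced* if $\sum_\ell g_{i\ell}=0$ for all $i$. Say that $g$ *conforms* to $v$ if $f(g)$ is zero or has the sign of $f(v)$, whenever $f$ is a coordinate, a form $L_{i\ell}$ or a form $A_\ell$.

**Lemma 4.** *Every balanced $v$ is a positive combination of at most $hq$ non-zero balanced integer vectors that conform to $v$ and have $\ell_1$-norm at most $\kappa=(2\Lambda)^{2^{2h+1}}$.*

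*Proof.* We repeatedly rewrite $v$ as a positive combination of integer vectors, starting with the signed unit vectors that match the signs of its coordinates.

Suppose the current vectors have norm at most $\kappa'$, and $f$ is an integer form with coefficients of absolute value at most $\Lambda$. Two vectors with $f(g)>0>f(g')$ can be *paired* into

$$|f(g')|\,g+f(g)\,g'.$$

This vector has norm at most $2\Lambda\kappa'^2$, and $f$ vanishes on it. Take a multiple of it large enough to use up $g$ or $g'$, and repeat until $f$ no longer takes both signs. After this *round*, $f$ is zero or has the sign of $f(v)$ on every vector. Sign conditions established earlier are preserved, as they are closed under positive combinations.

First perform $h$ rounds in each period $\ell$ separately, for the forms $L_{1\ell},\dots,L_{h\ell}$. Every vector is still supported on a single period.

Next we treat all the forms $A_\ell$ in one round. Regard a term $\lambda g$ supported on period $\ell$ as a source or a sink at node $\ell$ of the path $1,\dots,q$, with excess $\lambda A_q(g)$. The excesses sum to $A_q(v)=0$, and the resulting flow from node $\ell$ to node $\ell+1$ is $A_\ell(v)$. Decompose this flow into source–sink paths, possibly of length zero, that follow its direction on every edge. Pair the terms with respect to $A_q$ in the amounts given by these paths. On a paired vector, $A_\ell$ is non-zero only if the path uses the edge $(\ell,\ell+1)$, and then it has the sign of $A_\ell(v)$. On the terms with zero excess, every $A_\ell$ vanishes.

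Finally, $h$ rounds for the forms $\sum_\ell g_{i\ell}$ make all vectors balanced.

Each of the $2h+1$ rounds at most squares $2\Lambda\kappa'$, which gives the norm bound. Carathéodory's theorem reduces the number of terms to $hq$. ∎

*Proof of Theorem 4.* The polytope $Q(0)$ is non-empty, as all jobs can be put into the last group. Compute a minimizer $y$ of the convex quadratic function $F_0$ over $Q(0)$. This takes polynomial time (Kozlov, Tarasov and Khachiyan, 1979).

Among the optimal pairs $(\delta,x)$ with $x$ integer, choose one that minimizes $\|x-y\|_1$. Apply Lemma 4 to $v=x-y$. We claim that every coefficient is less than $\Lambda+1$.

Suppose that some term $\lambda g$ has $\lambda\ge\Lambda+1$. For every form $f$ in the definition of conformity, $|f(v)|\ge\lambda|f(g)|$, and the signs agree when $f(g)\neq0$. So both $f(y+g)$ and $f(x-g)$ lie between $f(y)$ and $f(x)$. Since $g$ is balanced, $y+g$ and $x-g$ satisfy all constraints except possibly the length constraints. We check these for $\ell<q$.

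- If $L_{h\ell}(g)\ge1$, then $x-g$ satisfies its length constraint, and
$$L_{h\ell}(y+g)\le L_{h\ell}(x)-(\lambda-1)\le u_{\ell+1}-u_\ell.$$
- If $L_{h\ell}(g)\le-1$, then $y+g$ satisfies its length constraint, and
$$L_{h\ell}(x-g)\le L_{h\ell}(y)-(\lambda-1)\le u_{\ell+1}-u_\ell-\Lambda.$$
- If $L_{h\ell}(g)=0$, then neither left-hand side changes.

Thus $y+g\in Q(0)$ and $x-g\in Q(\delta)$. The first fact gives $\nabla F_0(y)\cdot g\ge0$. Therefore

$$\begin{aligned}
F_\delta(x)-F_\delta(x-g)&=\nabla F_0(y)\cdot g+\sum_{i,\ell}\theta_iL_{i\ell}(g)\Big(L_{i\ell}(v)-\tfrac12L_{i\ell}(g)+\delta_\ell\Big)\\
&\ge\sum_{i,\ell}\theta_iL_{i\ell}(g)^2\Big(\lambda-\tfrac12-\Lambda\Big)\ \ge\ 0.
\end{aligned}$$

Here we used $|L_{i\ell}(g)|\le L_{i\ell}(g)^2$, which holds for integers. So $(\delta,x-g)$ is also optimal, and $x-g$ is closer to $y$ than $x$ is. This contradiction proves the claim.

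It follows that $\|x-y\|_1\le\rho:=hq(\Lambda+1)\kappa$. We can now find an optimal pair as a shortest path in a layered graph. A node in layer $\ell$ consists of $\delta_{\ell+1}$ (if $\ell<q$) and the integer vector $(\sum_{k\le\ell}x_{ik})_{i}$. Only vectors within distance $\rho$ of $(\sum_{k\le\ell}y_{ik})_{i}$ are allowed. The vector is zero in layer 0 and $(s_i)_i$ in layer $q$.

The constraints and the cost of period $\ell$ depend only on the nodes chosen in layers $\ell-1$ and $\ell$. Each layer has at most $(\Lambda+1)(2\rho+1)^h$ nodes, which is polynomial in $q$ and $\Lambda$ for constant $h$. ∎

## 7 FPTAS for $hme$-input when $h$ or $q$ is constant

Throughout this section $0<\varepsilon\le1$. It suffices to obtain the ratio $(1+\varepsilon)^c$ for a constant $c$.

### 7.1 Lots and trimming

We cut each class into a sequence of *lots*, which are small near both ends of the class. Suppose that $g$ of the $s$ jobs of a class are already in lots. The next lot then gets $z+1$ jobs, where

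$$z=\Big\lfloor\frac\varepsilon2\min\{g,\ s-g-1\}\Big\rfloor.$$

If $g'=s-g-1-z$ is the number of jobs in later lots, then

$$z\le\varepsilon\min\{g,g'\}.\tag{6}$$

Also $z+1\ge\frac\varepsilon4\min\{g+1,s-g\}$. So each lot multiplies $g+1$ by at least $1+\varepsilon/4$, or multiplies $s-g$ by at most $1-\varepsilon/4$. The total number of lots is therefore $N=O(\varepsilon^{-1}\sum_i\log(2s_i))$.

In the *lot instance*, every lot is a single job. Its processing time, weight and requirement are the sums over its members. A feasible schedule of the lots yields a feasible schedule of the jobs with no larger cost.

**Lemma 5.** *The lot instance has a feasible schedule of cost at most $(1+\varepsilon)^2OPT$ in which the lots of each class appear in their given order.*

*Proof.* Fix an optimal schedule of the jobs, and fill the lots of each class in the order of processing. Let $S(L)$ and $C(L)$ be the start and completion times of the last job of lot $L$.

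Process the lots in increasing order of $S(L)$, each as early as possible but not before $S(L)$. This is feasible, because all jobs of the lots up to $L$ start by time $S(L)$ in the optimal schedule.

For some lot $L'$ not after $L$, the new completion time of $L$ equals $S(L')$ plus the total length of the lots from $L'$ to $L$. Split the jobs of these lots according to their start times in the optimal schedule.

- Those starting at $S(L')$ or later have total length at most $C(L)-S(L')$.
- Those starting earlier lie in at most one lot per class, and at most $z$ of them lie in that lot. The $g$ jobs in the earlier lots of the class also finish by $S(L')$. By (6), these jobs have total length at most $\varepsilon S(L')$, summed over all classes.

So $L$ finishes by $(1+\varepsilon)C(L)$.

Now fix a time $t$. In each class, at most one lot with $C(L)>t$ contains jobs that the optimal schedule has finished by time $t$. It contains at most $z\le\varepsilon g'$ of them, and the $g'$ jobs in the later lots are unfinished. Hence the lots with $C(L)>t$ weigh at most $1+\varepsilon$ times as much as the unfinished jobs. Integrating over $t$ gives $\sum_Lw(L)C(L)\le(1+\varepsilon)OPT$, where $w(L)$ is the weight of $L$. ∎

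Both schemes are dynamic programs with $N$ stages, whose states contain a vector $\sigma$ of non-negative integers. Each transition $T$ is monotone and satisfies $T(c\sigma)\le cT(\sigma)$ for $c\ge1$.

Let $\gamma=1+\varepsilon/(4N)$. Divide each axis into $\{0\}$ and the intervals $[\gamma^k,\gamma^{k+1})$, and keep one state from each resulting box after every stage. By induction on the stages, every final vector $\sigma^*$ of the untrimmed program has a retained counterpart $\sigma$ with

$$\gamma^{-N}\sigma^*\le\sigma\le\gamma^N\sigma^*.\tag{7}$$

Note that $\gamma^{2N}\le e^{\varepsilon/2}\le1+\varepsilon$. Every retained state is the exact state of some partial solution. The number of intervals on each axis is polynomial in $|I|$ and $1/\varepsilon$.

### 7.2 FPTAS for constant $h$

*Proof of Theorem 5.* A state consists of a vector $k=(k_1,\dots,k_h)$, which counts the scheduled lots of each class, and the pair $\sigma=(t,\Psi)$ of makespan and cost. We trim separately for each $k$.

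A transition appends the next lot of some class, of length $p$ and weight $w$. Let $\tau$ be the first supply time at which the requirement of all lots scheduled so far, including the new one, is covered. It depends only on the new vector $k$. The new pair is

$$t'=\max\{t,\tau\}+p,\qquad\Psi'=\Psi+wt'.$$

By Lemma 5 and (7), some retained final state has cost at most $(1+\varepsilon)^3OPT$. There are at most $(N+1)^h$ vectors $k$, so the running time is $(|I|/\varepsilon)^{O(h)}$. ∎

### 7.3 FPTAS for constant $q$ and equal requirements

Here the obstacle is feasibility. We cannot store the exact group sizes, and rounding them is unsafe: even a tiny relative error may push a very heavy job into a late period. We therefore round two other counts, whose errors can be repaired.

Order the jobs by non-increasing weight, keeping each class together. A job is *$\ell$-heavy* if it is among the first $n_\ell$ jobs, and *$\ell$-light* otherwise. After at most $q-1$ splits of classes, all jobs of a class have the same status for every $\ell$. We form the lots after these splits.

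For an assignment and $\ell<q$, define two counts:

- $H_\ell$ is the number of $\ell$-heavy jobs in $G_{\ell+1}\cup\dots\cup G_q$;
- $M_\ell$ is the number of $\ell$-light jobs in $G_1\cup\dots\cup G_\ell$.

Since $|G_1\cup\dots\cup G_\ell|=n_\ell-H_\ell+M_\ell$, the assignment is feasible exactly when $M_\ell\le H_\ell$ for all $\ell<q$.

**Lemma 6.** *An assignment of value $\Phi$ with $M_\ell\le(1+\varepsilon)H_\ell$ for all $\ell<q$ can be turned, in polynomial time, into a feasible assignment of value at most $(1+\varepsilon)^{2(q-1)}\Phi$.*

*Proof.* We treat $\ell=1,\dots,q-1$ in turn. Suppose that $d:=M_\ell-H_\ell>0$, so that $d\le\varepsilon H_\ell\le\varepsilon M_\ell$. Among the $M_\ell$ jobs that are $\ell$-light and lie in the first $\ell$ groups, move the $d$ shortest to $G_{\ell+1}$.

This establishes the $\ell$th constraint. It preserves the earlier constraints, and it leaves $H_k$ and $M_k$ unchanged for $k>\ell$. The move can be carried out on the class counts.

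Let $\Phi,t_k,P_k,W_k$ refer to the assignment just before the move. The moved jobs have total length at most

$$\frac d{M_\ell}(P_1+\dots+P_\ell)\le\varepsilon t_{\ell+1}.$$

None of them is heavier than any $\ell$-heavy job, so their total weight is at most

$$\frac d{H_\ell}(W_{\ell+1}+\dots+W_q)\le\varepsilon(W_{\ell+1}+\dots+W_q).$$

In the schedule defining $\Phi$, insert them at time $t_{\ell+1}$, and delay all later jobs by their total length. The completion time of each job that was not moved grows by a factor of at most $1+\varepsilon$. The moved jobs cost at most

$$(1+\varepsilon)\,t_{\ell+1}\cdot\varepsilon(W_{\ell+1}+\dots+W_q)\le\varepsilon(1+\varepsilon)\Phi.$$

So each move multiplies the value by at most $(1+\varepsilon)^2$. ∎

*Proof of Theorem 6.* We assign the lots to groups one by one, in Smith order, without checking the resource constraints. A state consists of the numbers $P_\ell,W_\ell,Z_\ell$ of the lot instance, and the counts $H_\ell,M_\ell$ of original jobs.

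Putting a lot of length $p$ and weight $w$ into $G_\ell$ increases $Z_\ell$ by $w(P_\ell+p)$. It increases every other coordinate by a non-negative amount that depends only on the lot and on $\ell$. Hence (7) applies.

Take the schedule of Lemma 5, and group its lots by the period in which they start. This gives a final vector $\sigma^*$ of value $\Phi^*\le(1+\varepsilon)^2OPT$, with $M^*_\ell\le H^*_\ell$ for all $\ell<q$. By (7) and (1), its retained counterpart satisfies

$$M_\ell\le\gamma^{2N}H_\ell\le(1+\varepsilon)H_\ell,\qquad\Phi\le\gamma^{2N}\Phi^*\le(1+\varepsilon)^3OPT.$$

Among the retained final states with $M_\ell\le(1+\varepsilon)H_\ell$ for all $\ell<q$, the algorithm selects one of least value. It unpacks the lots, which does not increase the value, and applies Lemma 6. The result is a feasible schedule of cost at most $(1+\varepsilon)^{2q+1}OPT$.

A state has fewer than $5q$ coordinates, so the running time is $(|I|/\varepsilon)^{O(q)}$. ∎

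## 8 Conclusion

For equal resource requirements and high-multiplicity input, NP-hardness begins at two job classes, or at three if the weights are equal. An FPTAS exists as soon as either the number of classes or the number of supplies is constant.

Two questions remain open. We do not know the complexity of two classes with equal weights and different requirements. We also do not know whether Theorem 4 can be improved to a running time of the form $f(h,\Lambda)\cdot|I|^{O(1)}$.
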